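# Pooling Robustness Across Machines in Distributed Submodular Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study two-stage distributed maximization of a monotone submodular function under a cardinality constraint $k$. The data are split at random over $m$ machines, and up to $\tau$ elements are removed after the machines report. Existing algorithms equip every machine to survive all $\tau$ removals. We ask whether the machines can share this burden, and we determine how many elements each must send. For every fixed approximation factor below $1/2$ and all large $k$, the answer is $\Theta(\tau/m+k)$ if the removals are fixed in advance. It is $\Theta(\tau/m+k\log(2+\tau/k))$ if they may depend on the partition and the messages. Messages of size $O(\tau/m+k\log(mk))$ achieve any such factor in polynomial time, and also withstand the adaptive crash of all machines but one. For crashes, the logarithmic term is necessary when $m\ge k^2$.**

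## I. Introduction

Random partitioning is the standard way to distribute submodular maximization [1], [2]. Each machine summarizes its share of the data, and a central machine builds a solution from the summaries. Bogunovic, Mitrović, Scarlett and Cevher [3] made this scheme robust to the removal of $\tau$ elements by running a $\tau$-robust algorithm on every machine.

The adversary, however, has $\tau$ removals in total, and not $\tau$ per machine. One may therefore hope that each machine needs to pay for only $\tau/m$ of them. The difficulty is that an adversary who sees the messages can remove the useful elements that were sent and leave those that were overlooked. The remaining optimum is then far from randomly distributed.

In this paper, we show that robustness can nevertheless be pooled. The price of an adaptive adversary is an additive $k\log(\tau/k)$ elements per machine, and no number of machines eliminates it.

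### A. Problem Statement

Let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$. We write $f(v|S)=f(S\cup\{v\})-f(S)$ and
$$\mathrm{opt}(U)=\max\{f(S):S\subseteq U,\ |S|\le k\}.$$

Each element is assigned independently and uniformly to one of $m$ machines. Machine $i$ receives $V_i$ and may evaluate $f$ only on subsets of $V_i$. It sends a set $S_i\subseteq V_i$ with $|S_i|\le s$, possibly with side information. We call $s$ the *message size* and put $D=\bigcup_iS_i$.

The central machine then learns the removed set $E$ and outputs $W\subseteq D\setminus E$ with $|W|\le k$. This is the "$E$ is given" variant of [3]. We allow any $\tau\ge1$, and we compare with the full-budget optimum $\mathrm{OPT}=\mathrm{opt}(V\setminus E)$. A protocol can achieve a factor $\alpha$ in three senses:

- *(Oblivious removals)* For each fixed $E$ with $|E|\le\tau$, we have $\mathbb E f(W)\ge\alpha\,\mathrm{OPT}$.
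- *(Adaptive removals)* With probability at least $2/3$, we have $f(W)\ge\alpha\,\mathrm{OPT}$ simultaneously for all $E$ with $|E|\le\tau$.
- *(Adaptive crashes)* With probability at least $2/3$, the same holds simultaneously for all $E=\bigcup_{i\in F}V_i$ with $F\subsetneq\{1,\dots,m\}$, without using the messages from $F$.

For fixed $\alpha\in(0,1/2)$ and $k\ge k_0(\alpha)$, Theorems 3.8 and 4.1 give the following.

| Adversary | Optimal message size |
|---|---|
| Oblivious removals | $\Theta(\tau/m+k)$ |
| Adaptive removals | $\Theta(\tau/m+k\log(2+\tau/k))$ |
| Adaptive crashes, $m\ge k^2$ | $\Theta(k\log m)$ |

The upper bounds are achieved in polynomial time, with one qualification. In the second row, our efficient second stage is proved only for $\alpha<(1-1/e)/2\approx0.316$. Larger $\alpha<1/2$ is obtained either by exhaustive search at the central machine, or in polynomial time with $\log(2mk)$ in place of $\log(2+\tau/k)$.

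### B. Related Work

The closest works are [3] and that of Kazemi, Zadimoghaddam and Karbasi [4]. Both treat oblivious removals. The former obtains an asymptotic factor of $0.387/2$ when $\tau$ is well below $k$. The latter obtains $0.218-\epsilon$ for any $\tau$, with $O(k+\tau\epsilon^{-2}\log k)$ elements from every machine. Avdiukhin et al. [5] obtain a constant factor against adaptive removals by giving all machines a common sample, with $\tilde O((k+\tau)\sqrt{|V|})$ space per machine. Robust summaries on a single machine are studied in [6], [7], [8]. In particular, [7] exceeds the factor $1/2$ with summaries of order $\tau k$. We know of no earlier message bound in which $\tau$ is divided by $m$, and of no earlier separation between the two removal models in this setting.

We borrow several ideas. Selection probabilities and their analysis through the Lovász extension come from [1], and repeated sampling to capture frequently selected elements appears in [9]. The threshold $\mathrm{OPT}/2k$ is from [10]. Sampling inversely to marginal gain is used in [8]. Our lower bound hides a valuable set among random ones, as Indyk et al. [11] do for worst-case partitions.

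## II. D-VOTE Algorithm

The algorithm has an accuracy parameter $\epsilon\in(0,1/250]$ and an integer parameter $R$. Put
$$N=mR,\qquad K=5k/\epsilon,\qquad \rho=\lceil 15R/\epsilon^2\rceil .$$
We assume that the nonzero singleton values lie in a known interval $[1,f_{\max}]$. The value of $f_{\max}$ affects only the running time, through $\log f_{\max}$. Let $\Theta$ consist of the integer powers of $1+\epsilon$ in $[1/(4k),\,4f_{\max}/\epsilon]$. Sets are scanned in one fixed order of $V$ unless stated otherwise.

For $x\in[0,1]^V$, let $Y_x(\lambda)=\{v:x_v\ge\lambda\}$ and
$$\Delta(v|x)=\int_0^1f(v|Y_x(\lambda))\,d\lambda .$$
The integrand is a step function with at most $|\mathrm{supp}(x)|+1$ pieces. Our first subroutine gives each selected element just enough weight to raise the Lovász extension by $\theta$, so that no single element is important.

**Algorithm 1** FLAT$(X,\theta)$

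1. Set $A\leftarrow\emptyset$ and $x\leftarrow0$.
2. For each $v\in X$ in order: if $|A|<k$ and $\Delta(v|x)\ge\theta$, add $v$ to $A$, and set $x_v$ to the least $t$ with $\int_0^tf(v|Y_x(\lambda))\,d\lambda=\theta$.
3. Return $A_\theta(X)=A$ and $x_\theta(X)=x$.

Let $\theta^*(X)$ be the largest $\theta\in\Theta$ with $|A_\theta(X)|=k$, or $0$ if there is none. Define
$$\mathrm{SEL}(X)=\bigcup_{\theta\in\Theta,\ \theta\ge\theta^*(X)}A_\theta(X).$$
We say that $X$ *votes for* $v$ if $v\in\mathrm{SEL}(X\cup\{v\})$.

The second subroutine finds elements whose loss would be unusually costly.

**Algorithm 2** MARK$(U,\theta,r)$, where $r\ge1$

1. Set $G\leftarrow\emptyset$. Let $\ell_{\max}\ge0$ be the least integer with $2^{\ell_{\max}}\theta>f_{\max}$.
2. For $\ell=\ell_{\max},\dots,0$, scan $U$. Whenever an unmarked $v$ has $f(v|G)\ge2^\ell\theta$, mark it *at level* $\ell$, and insert it into $G$ with probability $2^{-\ell}/r$.

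Let $q(v;U,\theta,r)$ be the probability that $v$ is marked in MARK$(U\cup\{v\},\theta,r)$.

**Algorithm 3** First stage of D-VOTE, on machine $i$

1. Split $V_i$ uniformly at random into *groups* $X_{i1},\dots,X_{iR}$. Send the sets $T_{ij}=\mathrm{SEL}(X_{ij})$.
2. Call a group *noisy* if it votes for more than $RK/\epsilon$ elements of $V_i$. Send every $v\in V_i$ that has at least $\epsilon R$ votes from non-noisy groups.
3. By repeated simulation, estimate $q(v;V_i,\theta,\rho)$ for all $v\in V_i$ and $\theta\in\Theta$, so that with probability at least $1-e^{-kR}$ all errors are at most $\epsilon/8$. Let $M_\theta$ consist of the elements whose estimate is at least $3\epsilon/8$. Send $\bigcup_{\theta'\ge\theta}M_{\theta'}$ for the least $\theta\in\Theta$ at which this union has at most $10k\rho/\epsilon$ elements.

**Algorithm 4** Second stage of D-VOTE

1. For each received $T_{ij}$ and each $\theta\in\Theta$, extend $A_\theta(T_{ij})\setminus E$ greedily within $D\setminus E$, until it has $k$ elements or none remain.
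2. Return the best set $W$ found.

Both stages run in time polynomial in $|V|,k,m,R,1/\epsilon$ and $\log f_{\max}$.

*Remark 2.1:* Deleting unselected elements does not change a run of FLAT, so $A_\theta(T_{ij})=A_\theta(X_{ij})$ for $\theta\ge\theta^*(X_{ij})$. The largest threshold selects nothing, so Algorithm 4 also tries the plain greedy algorithm. Hence $f(W)\ge(1-1/e)\,\mathrm{opt}(D\setminus E)$ by [12].

## III. Theoretical Guarantees

Throughout this section we assume that
$$R\ge\frac{\tau}{\epsilon km},\qquad \epsilon R\ge\ln\frac1\epsilon. \tag{1}$$
The $N$ groups form a uniformly random partition of $V$. Let $p_v$ be the probability that a given group votes for $v$.

### A. Preliminaries

**Random subsets.** If a random set $Q\subseteq O$ contains each element of $O$ with probability at least $c$, then convexity of the Lovász extension gives, as in [1],
$$\mathbb Ef(Q)\ge c\,f(O). \tag{2}$$
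Taking a random $k$-subset shows that $f(S)\le\max\{1,|S|/k\}\,\mathrm{opt}(S)$.

**Sampling identity.** Let $X$ contain each element of $U$ independently with probability $1/r$. Whether $X$ votes for $v$ is independent of whether $v\in X$. Therefore (cf. [13]),
$$\mathbb E\,|\{v\in U:X\text{ votes for }v\}|=r\,\mathbb E|\mathrm{SEL}(X)|. \tag{3}$$

**Permanent inequality.** The groups are dependent, and voting is not a monotone event. We handle this with the following result.

*Theorem 3.1 (Carlen, Lieb and Loss [14, (1.4)]):* If $\sigma$ is a uniform permutation of $\{1,\dots,n\}$ and $g_1,\dots,g_n$ are nonnegative functions, then
$$\mathbb E\prod_jg_j(\sigma(j))\le\prod_j\big(\mathbb E\,g_j(\sigma(j))^2\big)^{1/2}.$$

### B. Auxiliary lemmas

*Lemma 3.2:* Assign the elements of $U$ independently and uniformly to parts $X_1,\dots,X_n$. Let $\phi:2^U\to[0,1]$ and $r\le n$, and put $Z=\sum_{j\le r}\phi(X_j)$ and $\mu=\mathbb EZ$. Then $\mathbb EZ^2\le(\mu+1)^2$, and
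$$\Pr(Z\le\mu/2)\le e^{-\mu/16},\qquad \Pr(Z\ge z)\le(e\mu/z)^{z/2}\quad(z>\mu).$$
The tail bounds also hold for any conditional expectation of $Z$.

*Proof:* Take independent uniform permutations $\sigma_u$ for $u\in U$, and put $u\in X_j$ when $\sigma_u(j)=1$. Integrate out one permutation at a time using Theorem 3.1. Each step replaces the $j$-th factor by its $L^2$ norm in the variable $\sigma_u(j)$. Thus $\mathbb E\prod_jg_j(X_j)\le\prod_j(\mathbb Eg_j(X_j)^2)^{1/2}$ for all nonnegative $g_j$. For every real $t$, it follows that
$$\mathbb Ee^{tZ}\le\big(\mathbb Ee^{2t\phi(X_1)}\big)^{r/2}\le\exp\big(\mu(e^{2t}-1)/2\big).$$
The outer expressions agree to first order at $t=0$, so $\mathbb EZ^2\le\mu^2+2\mu$. Markov's inequality with $e^{2t}=1/2$ and $e^{2t}=z/\mu$ gives the tails. By Jensen's inequality, taking a conditional expectation does not increase the moment generating function. ∎

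*Lemma 3.3:* Let $(A,x)$ be the output of FLAT$(X,\theta)$. Then $f(B)\ge\theta|B|$ for all $B\subseteq A$. Moreover, for all $W,Q\subseteq V$,
$$f(Q)\le f(W)+\theta|A\setminus W|+\sum_{v\in Q}\min\{f(v|W),\Delta(v|x)\}. \tag{4}$$

*Proof:* Let $Y=Y_x(\lambda)$ with $\lambda$ uniform in $(0,1]$. For $v\in Y$, let $\gamma_v$ be the marginal gain of $v$ over the earlier elements of $Y$. Otherwise let $\gamma_v=0$. By construction, $\mathbb E\gamma_v=\theta$ for all $v\in A$. Monotonicity and submodularity give $f(B)\ge\sum_{v\in B}\gamma_v$ and
$$f(Q)\le f(W)+\sum_{v\in A\setminus W}\gamma_v+\sum_{v\in Q}f(v|W\cup Y).$$
Take expectations. ∎

We say that $X$ *covers* $v$ if $\Delta(v|x_\theta(X))<\theta$ for every $\theta\in\Theta$ with $\theta>\theta^*(X)$. The next two lemmas hold for any scanning order.

*Lemma 3.4:*

(a) $|\mathrm{SEL}(X)|\le K$.

(b) If $X$ does not vote for $v$, then $X$ covers $v$. In particular, $X$ covers every element of $X\setminus\mathrm{SEL}(X)$.

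(c) If $X$ is a prefix of $X'$, then $\mathrm{SEL}(X')\cap X\subseteq\mathrm{SEL}(X)$, and $X'$ covers everything that $X$ covers.

*Proof:* (a) Let $\theta$ be the least threshold above $\theta^*(X)$. For $\theta'=(1+\epsilon)^j\theta$ with $j\ge1$, put $B=A_{\theta'}(X)\setminus A_\theta(X)$. The run at $\theta$ never fills up, so every $v\in B$ has $\Delta(v|x_\theta(X))<\theta$. Lemma 3.3 gives $\theta'|B|\le f(B)\le\theta k+\theta|B|$. Hence
$$|\mathrm{SEL}(X)|\le2k+k\sum_{j\ge1}\min\Big\{1,\frac1{(1+\epsilon)^j-1}\Big\}.$$
The terms with $j<\lceil1/\epsilon\rceil$ sum to at most $1/\epsilon$. The others have $(1+\epsilon)^j\ge2$ and sum to at most $(1+\epsilon)/\epsilon$. The total is at most $K$.

(b) A run on $X\cup\{v\}$ at a threshold of at least $\theta^*(X\cup\{v\})$ does not select $v$, so it coincides with the run on $X$. In particular, $\theta^*(X\cup\{v\})\le\theta^*(X)$. At any $\theta>\theta^*(X)$, the element $v$ is therefore refused by a run that never fills up. At that moment $\Delta(v|x)<\theta$, and this quantity can only decrease afterwards.

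(c) Each run on $X'$ begins with the corresponding run on $X$. Hence $A_\theta(X')\cap X=A_\theta(X)$, $x_\theta(X')\ge x_\theta(X)$ and $\theta^*(X')\ge\theta^*(X)$. ∎

*Lemma 3.5:* Let $X,D,E\subseteq V$, and put $d=|\mathrm{SEL}(X)\setminus(D\setminus E)|$. Let $U$ consist of the elements of $V\setminus E$ that lie in $D$ or are covered by $X$. For some $\theta\ge\theta^*(X)$ in $\Theta$, the greedy extension $W$ of $A_\theta(X)\cap(D\setminus E)$ within $D\setminus E$ satisfies
$$f(W)\ge\frac{1-d/k}{2(1+\epsilon)}\,\mathrm{OPT}-\big(\mathrm{OPT}-\mathrm{opt}(U)\big). \tag{5}$$

*Proof:* We may assume $d<k$ and $\mathrm{OPT}>0$. Choose $\theta\in\Theta$ with $2k\theta\le\mathrm{OPT}<2(1+\epsilon)k\theta$.

If $\theta\le\theta^*(X)$, use the run at $\theta^*(X)$. Lemma 3.3 gives $f(W)\ge\theta(k-d)$.

Otherwise, use the run at $\theta$. If some $v\in D\setminus E$ has $f(v|W)\ge\theta$, then $|W|=k$ and every greedy step gained at least $\theta$. Together with Lemma 3.3, this gives $f(W)\ge k\theta$. If there is no such $v$, apply (4) to a set attaining $\mathrm{opt}(U)$. This gives
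$$f(W)\ge\mathrm{opt}(U)-\theta d-\theta k\ge\theta(k-d)-\big(\mathrm{OPT}-\mathrm{opt}(U)\big).$$
Each case implies (5). ∎

*Lemma 3.6:* We have $\sum_vp_v\le NK$. Moreover:

(a) If $p_v\ge16\epsilon$, then $\Pr(v\notin D)\le2e^{-\epsilon R}$.

(b) If $p_v<16\epsilon$, then among any $r\ge R$ specified groups, at least $96\epsilon r$ vote for $v$ with probability at most $\frac{p_v}{16\epsilon}e^{-\epsilon r}$.

*Proof:* The first claim follows from (3) and Lemma 3.4(a).

(a) The votes for $v$ do not depend on the location of $v$. By Lemma 3.2, more than $8\epsilon R$ groups on its machine $i$ vote for it, except with probability $e^{-\epsilon R}$. Given $V_i$, each group is noisy with probability at most $\epsilon$, by (3) and Markov's inequality. Applying Lemma 3.2 within $V_i$, fewer than $6\epsilon R$ groups are noisy, except with probability $(e/6)^{3\epsilon R}\le e^{-\epsilon R}$. If neither exception occurs, $v$ is sent.

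(b) Lemma 3.2 bounds the probability by $\big(\frac{p_v}{16\epsilon}\cdot\frac e6\big)^{48\epsilon r}$, and $\epsilon r\ge1$. ∎

When $R$ is only logarithmic in $\tau/k$, some useful elements may be lost. The next lemma spreads the optimal value over the elements so that those carrying a large share are exponentially less likely to be lost. For a vector $a$, we write $a(U)=\sum_{v\in U}a_v$.

*Lemma 3.7:* There are a set $H\subseteq V$ and weights $w_v\ge1$, both nonrandom, with the following properties.

(a) $|H|\le48Nk/\epsilon^2$, and every $v\notin H$ has $w_v=1$ and $p_v<16\epsilon$.

(b) Every $v\in H$ has $\Pr(v\notin D)\le3e^{-w_v\epsilon R}$.

(c) For every $E$ with $|E|\le\tau$, there is a nonnegative vector $a$ such that, for all $v\in V\setminus E$ and $U\subseteq V\setminus E$,
$$a(V\setminus E)\ge(1-2\epsilon)\mathrm{OPT},\qquad a_v\le\frac{8w_v}{\epsilon k}\mathrm{OPT},\qquad a(U)\le(1+3\epsilon)\,\mathrm{opt}(U).$$

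*Proof:* **Choice of scale.** Let $X$ be distributed as a group. Let $\theta_0\in\Theta$ be least with $\Pr(\theta^*(X)\ge\theta_0)\le1/2$, and let $\theta_1\in\Theta$ be least with $\theta_1\ge\theta_0/\epsilon$. By (3) and Markov's inequality, some outcome $X$ has $\theta^*(X)<\theta_0$ and votes for a set $P$ of at most $3NK$ elements. Fix this $P$. Lemma 3.4(b) and (4) give
$$f(Q)\le\theta_0(k+|Q|)\qquad\text{for all }Q\subseteq V\setminus P. \tag{6}$$

Consider any run of MARK$(U,\theta,r)$ with $\theta\ge\theta_1$. Let $\Gamma$ be the sum of the gains of the elements of $G\setminus P$ at their insertion. Then $\theta|G\setminus P|\le\Gamma\le f(G\setminus P)$. By (6),
$$\Gamma\le2k\theta_0,\qquad|G\setminus P|\le2\epsilon k. \tag{7}$$
An element marked at level $\ell$ was passed over at level $\ell+1$, so its marginal gain lies in $[2^\ell\theta,2^{\ell+1}\theta)$. Each marking therefore adds between $\theta/r$ and $2\theta/r$ to $f(G)$ in conditional expectation. Hence
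$$\sum_{v\in U\setminus P}q(v;U,\theta,r)\le2kr\theta_0/\theta. \tag{8}$$

**Definition of $H$ and $w$.** Call MARK$(V,\theta_1,m\rho)$ the *ideal run*. Let $\ell_v$ be the least $\ell\ge0$ such that the ideal run marks $v$ at level $\ell$ or higher with probability at most $\epsilon$. Put
$$w_v=\min\{2^{\ell_v},k\},\qquad H=\{v:p_v\ge16\epsilon\text{ or }\ell_v\ge1\}.$$
By Lemma 3.6 and (8),
$$|H|\le\frac{NK}{16\epsilon}+\frac{3NK+2\epsilon km\rho}{\epsilon}\le\frac{48Nk}{\epsilon^2}.$$
This proves (a).

**Proof of (b).** Lemma 3.6(a) handles $\ell_v=0$, so suppose that $\ell=\ell_v-1\ge0$. We use two properties of MARK.

- The passes down to level $\ell$ of MARK$(U,\theta,r)$ are exactly MARK$(U,2^\ell\theta,2^\ell r)$.
- If $X$ samples $U$ independently at rate $1/r$, then $\mathbb E\,q(v;X,\theta,1)=q(v;U,\theta,r)$. Indeed, each other element is offered for insertion at most once and has no effect unless inserted. Its membership in $X$ can thus be treated as part of its coin toss.

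For the analysis, split every machine into $r=2^\ell\rho$ random parts. Let $Z$ be the sum of $q(v;X,2^\ell\theta_1,1)$ over the parts $X$ of machine $i$. The two properties and the definition of $\ell_v$ give
$$\mathbb E[Z|V_i]\le r\,q(v;V_i,\theta_1,\rho),\qquad\mathbb EZ>\epsilon r .$$
By Lemma 3.2, $q(v;V_i,\theta_1,\rho)\ge\epsilon/2$ except with probability $e^{-\epsilon r/16}\le e^{-w_v\epsilon R}$. This event does not depend on the location of $v$, so we may condition on $v\in V_i$.

Except with probability $e^{-kR}$, the estimates of machine $i$ are accurate. In that case, $M_\theta$ contains every element of $V_i$ with $q\ge\epsilon/2$ and none with $q<\epsilon/4$. By (8),
$$\sum_{\theta\ge\theta_1}|M_\theta\setminus P|\le8k\rho\sum_{\theta\ge\theta_1}\theta_1/\theta\le9k\rho/\epsilon .$$
The ordinary Chernoff bound gives $|P\cap V_i|\le6RK+1\le k\rho/\epsilon$, except with probability $e^{-RK}$.

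If none of these three exceptions occurs, Step 3 sends all of $M_{\theta_1}$, which contains $v$. Each exception has probability at most $e^{-w_v\epsilon R}$.

**Proof of (c).** Assume $\mathrm{OPT}>0$, since otherwise $a=0$ works. We first show that $k\theta_0\le2\,\mathrm{OPT}$. This is clear if $\theta_0=\min\Theta$, because $\mathrm{OPT}\ge1$. Otherwise, a group $X$ has $\theta^*(X)\ge\theta_0/(1+\epsilon)$ with probability above $1/2$. By (1), it has $|X\cap E|\le2\epsilon k$ with probability at least $1/2$. For an outcome with both properties, Lemma 3.3 gives $\mathrm{OPT}\ge(1-2\epsilon)k\theta_0/(1+\epsilon)$, as required. Consequently,
$$k\theta_1\le4\,\mathrm{OPT}/\epsilon. \tag{9}$$

Let $O\subseteq V\setminus E$ attain $\mathrm{OPT}$, and let $G$ be the final set of the ideal run. Put
$$Q=\{v\in O:f(v|G)<2^{\ell_v}\theta_1\}.$$
Each $v\in O$ lies in $Q$ with probability at least $1-\epsilon$. List $G$ in insertion order, followed by $Q\setminus G$. Let $a_v$ be the expected marginal gain of $v$ in this list, counting zero when $v$ is absent. Then (2) and the bound on the gain per marking give
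$$a(V)\ge(1-\epsilon)\mathrm{OPT},\qquad a_v\le\frac{2\theta_1}{m\rho}+2^{\ell_v}\theta_1\mathbb 1\{v\in O\}.$$
By (1) and (9), $a(E)\le2\theta_1\tau/(m\rho)\le\epsilon\,\mathrm{OPT}$. This proves the first inequality.

By (7), $\mathbb E|G|\le2\epsilon k+|P|/(m\rho)\le3\epsilon k$. Submodularity now gives the third inequality:
$$a(U)\le\mathbb Ef\big(U\cap(G\cup Q)\big)\le\mathbb E[1+|G|/k]\,\mathrm{opt}(U)\le(1+3\epsilon)\,\mathrm{opt}(U).$$
Finally, $a_v\le2^{\ell_v+1}\theta_1$, and the third inequality gives $a_v\le2\,\mathrm{OPT}$ for $v\notin E$. With (9), these two bounds prove the second inequality. ∎

### C. Statement of main result

*Theorem 3.8:* Let $\delta\in(0,1)$, and let $R$ satisfy (1). Then D-VOTE has message size at most $170kR/\epsilon^3$, and the following hold.

(i) For every fixed $E$ with $|E|\le\tau$,
$$\mathbb Ef(W)\ge(\tfrac12-17\epsilon)\,\mathrm{opt}(V\setminus E).$$

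(ii) Suppose that $\epsilon R\ge10\ln\frac{2+\tau/k}{\epsilon\delta}$. With probability at least $1-\delta$, all $E$ with $|E|\le\tau$ satisfy
$$\mathrm{opt}(D\setminus E)\ge(\tfrac12-111\epsilon)\,\mathrm{opt}(V\setminus E).$$

(iii) Suppose that $\epsilon R\ge6\ln\frac{mk}{\epsilon\delta}$. With probability at least $1-\delta$,
$$f(W)\ge(\tfrac12-97\epsilon)\,\mathrm{opt}(V\setminus E)$$
holds for all $E$, *of any size*, such that $|E\cap S_i|\le\epsilon kR$ for some machine $i$. This includes all $E$ with $|E|\le\tau$, and the crash of any proper subset of the machines.

*Proof:* The three steps of Algorithm 3 send at most $RK$, $RK/\epsilon^2$ and $10k\rho/\epsilon$ elements, respectively. This gives the size bound.

**Case (i):** Let $O$ attain $\mathrm{OPT}$, and apply Lemma 3.5 to $X_{11}$. We have $\mathbb Ed\le\tau/N\le\epsilon k$. An element of $O\setminus U$ is both unsent and voted for by $X_{11}$. This has probability at most $16\epsilon$: directly if $p_v<16\epsilon$, and by Lemma 3.6(a) otherwise. By (2), $\mathbb E\,\mathrm{opt}(U)\ge(1-16\epsilon)\mathrm{OPT}$. Take expectations in (5).

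**Case (ii):** A union bound over all of $H$ would cost a factor $\log(mk)$ in the message size. Instead, we attach to each group a small subset of $H$ that suffices for every $E$.

Put $b=\lceil\tau/(\epsilon k)\rceil$. For a group $X$, let $X^{(1)}$ be the sequence $X$ followed by $H\setminus X$. For $t=1,\dots,b$, put $C_t=\mathrm{SEL}(X^{(t)})\setminus X$, and obtain $X^{(t+1)}$ by deleting $C_t$. The sets $C_t$ are disjoint. Their union $C(X)\subseteq H$ depends only on $X$ and has at most $bK$ elements.

Number the groups $X_1,\dots,X_N$. Let $\Lambda_0$ consist of the elements outside $H$ that receive at least $96\epsilon N$ votes from these groups. Define
$$\Lambda_j=\Lambda_0\cup\big(C(X_j)\setminus D\big),\qquad\Xi=\frac1N\sum_{j=1}^Nw(\Lambda_j).$$
The random variable $\Xi$ does not involve $E$. We show that it is usually small.

By Lemma 3.6(b),
$$\mathbb E\,w(\Lambda_0)\le\frac{NK}{16\epsilon}e^{-\epsilon N}\le k\epsilon^{-3}e^{-\epsilon R/2}.$$
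For $v\in H$, let $Z_v$ count the groups with $v\in C(X_j)$. The Cauchy–Schwarz inequality and Lemmas 3.2 and 3.7(b) give
$$w_v\,\mathbb E\big[Z_v\mathbb 1\{v\notin D\}\big]\le(\mathbb EZ_v+1)\sqrt3\,w_ve^{-w_v\epsilon R/2}\le2(\mathbb EZ_v+1)e^{-\epsilon R/2},$$
where the last step uses $w_v\ge1$ and $\epsilon R\ge2$. Since $\sum_vZ_v\le NbK$, we obtain
$$\mathbb E\,\Xi\le\Big(\frac k{\epsilon^3}+2bK+\frac{2|H|}N\Big)e^{-\epsilon R/2}\le\frac{2(k+\tau)}{\epsilon^3}e^{-\epsilon R/2}\le\delta\epsilon^2k .$$
Thus $\Xi\le\epsilon^2k$ with probability at least $1-\delta$.

Fix such an outcome and any $E$ with $|E|\le\tau$. For each group $X_j$, choose $t$ with $|E\cap C_t|\le\epsilon k$, and put $X'_j=X_j^{(t)}$. Let $d_j$ and $U_j$ be the quantities of Lemma 3.5 for $X_j'$. By Lemma 3.4(c), $\mathrm{SEL}(X'_j)\cap X_j\subseteq D$. Therefore
$$d_j\le|E\cap X_j|+\epsilon k+|\Lambda_j|,$$
and the average of $d_j$ is at most $3\epsilon k$.

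Now let $v\notin E\cup\Lambda_j$. There are three possibilities.

- If $v\in C(X_j)$, then $v\in D$.
- If $v\in H\setminus C(X_j)$, then $v$ occurs in $X'_j$. It either lies in $\mathrm{SEL}(X'_j)\cap X_j\subseteq D$ or is covered by $X'_j$.
- If $v\notin H$, then $X_j'$ covers $v$ unless $X_j$ votes for it, by Lemma 3.4(b) and (c).

So $v\in U_j$, unless $v\notin H\cup\Lambda_0$ and $X_j$ votes for $v$. For each $v$, this exception arises for less than a $96\epsilon$ fraction of the indices $j$. With $a$ as in Lemma 3.7(c),
$$\frac1N\sum_ja(U_j)\ge(1-96\epsilon)\,a(V\setminus E)-\frac{8\,\Xi}{\epsilon k}\mathrm{OPT}\ge(1-106\epsilon)\mathrm{OPT}.$$
The average of $\mathrm{opt}(U_j)$ is therefore at least $(1-109\epsilon)\mathrm{OPT}$. Averaging (5) over $j$ shows that $D\setminus E$ contains a feasible set of value at least $(\frac12-111\epsilon)\mathrm{OPT}$.

**Case (iii):** Consider the event that every $v$ with $p_v\ge16\epsilon$ is sent, and every other $v$ is voted for by fewer than $96\epsilon R$ groups of each machine. By Lemma 3.6, it fails with probability at most
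$$(m+2)\frac{NK}{16\epsilon}e^{-\epsilon R}\le m^2k\epsilon^{-3}e^{-\epsilon R/2}\le\delta .$$
On this event, take any $E$ and $i$ with $|E\cap S_i|\le\epsilon kR$, and let $O$ attain $\mathrm{OPT}$. Apply Lemma 3.5 to a uniformly random group of machine $i$. Then $\mathbb Ed\le\epsilon k$, and each element of $O$ lies in $U$ with probability at least $1-96\epsilon$. The claim follows from (2) and (5).

The argument uses only $D\setminus E$ and the sets $T_{ij}$ of this one machine. After a crash, we take $i$ to be any surviving machine. ∎

Taking the least admissible $R$ in each case, with $\epsilon$ constant and $\delta=1/3$, gives the upper bounds of Section I-A.

## IV. Lower Bounds

The following bounds hold for coverage functions. They allow unlimited computation, shared randomness and arbitrary side information.

*Theorem 4.1:* For every $\alpha\in(0,1]$, there are $c>0$ and $k_0$ such that, for all $k\ge k_0$ and $m,\tau\ge1$, a protocol with factor $\alpha$ needs

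(i) $s\ge c\,(\tau/m+k)$ against oblivious removals;

(ii) $s\ge c\,(\tau/m+k\ln(2+\tau/k))$ against adaptive removals;

(iii) $s\ge c\,k\ln(2+m/k)$ against adaptive crashes.

*Proof:* In every instance, we permute the names of the elements uniformly at random. Elements that are symmetric in a machine's input are then equally likely to be sent.

**Case (i):** Take $|V|=\tau+1$ and $f(S)=\min\{|S|,1\}$. Some element is sent with probability at most $ms/(\tau+1)$. Removing all the others shows that $s\ge\alpha\tau/m$.

A bound of order $k$ holds even without removals (cf. [2]). Take $r=\lfloor\alpha k/2\rfloor$ classes of $m$ elements each, together with $k$ singleton classes, and let $f$ count the classes that a set meets. On its machine, an element of a singleton class is symmetric with the representatives of those of the $r$ classes that appear there exactly once. Their number $Z$ is binomial, with $r$ trials and success probability at least $1/e$. The element is therefore sent with probability at most $\mathbb E[s/(Z+1)]\le es/(r+1)$. It follows that $\alpha k\le r+kes/(r+1)$, and so $s\ge\alpha^2k/(4e)$.

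**Cases (ii) and (iii):** Success with probability $2/3$ implies the factor $2\alpha/3$ in expectation. Hence $s=\Omega_\alpha(k)$ in both cases, and $s=\Omega_\alpha(\tau/m)$ in (ii). Put $t=\lfloor\tau/k\rfloor$ in (ii) and $t=\lfloor m/k\rfloor$ in (iii). The bounds just noted suffice if $t=0$ or $m\le10$, so assume otherwise.

*The instance.* Let
$$h=\lfloor8/\alpha\rfloor+1,\quad\beta=1-1/h,\quad k_0=h^2,\quad B=\lfloor k/h^2\rfloor,\quad z=\lceil10ms/B\rceil .$$
The function $f$ is a sum over $B$ *plain* blocks and $B$ *mixed* blocks, which have disjoint ground sets.

A plain block has $z$ elements, and any $y$ of them have value $h(1-\beta^y)$.

A mixed block has $h^2$ classes, each consisting of $z-1$ *decoys* and $t$ *prizes*. Suppose that a set contains $x_j$ decoys of class $j$, and let $y_j\in\{0,1\}$ indicate whether it contains a prize of that class. Its value in the block is
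$$(h-1)\big(1-\beta^{\sum_jx_j}\big)+\sum_j\big(1-(1-y_j)\beta^{x_j}\big). \tag{10}$$
This is a coverage function. The block has a shared region of measure $h-1$ and a private region of measure $1$ for each class. A prize covers its private region. A decoy covers an independent $1/h$ fraction of the shared region and of its own private region.

The instance has two key properties.

- A set of at most $k$ elements with no prize has value at most $2Bh+k/h\le4Bh$. Prizes from half of the $Bh^2\le k$ classes have value at least $Bh^2/2$. The ratio of these bounds is $8/h<\alpha$.
- On one prize and the decoys of its class, (10) equals $h(1-\beta^{x_j+y_j})$. In the absence of the rest of their block, these $z$ elements are an exact copy of a plain block.

*Isolated prizes.* Fix a class. Let $\Sigma$ consist of all elements of its block except the decoys of this class. In (iii), also include in $\Sigma$ the prizes of all other blocks. Call a prize of the class *isolated* if its machine holds no other element of $\Sigma$. This has probability
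$$\eta=(1-1/m)^{|\Sigma|-1}\ge e^{-2|\Sigma|/m}.$$
Two given prizes are both isolated with probability
$$(1-1/m)(1-2/m)^{|\Sigma|-2}\le\eta^2m/(m-1).$$
Suppose for a contradiction that $t\eta\ge10$. By the second moment method, the class has an isolated prize with probability at least $\big(\frac1{t\eta}+\frac m{m-1}\big)^{-1}\ge\frac56$.

*Isolated prizes are overlooked.* Condition on the locations of all elements except the plain elements and the decoys of this class. This determines the first isolated prize $g$ of the class, if there is one, and its machine $i$. Here "first" refers to an order fixed before the names are permuted.

Let $\Pi$ consist of $g$, the decoys of its class and the plain elements, and put $U=V_i\setminus\Pi$. The set $U$ is fixed by the conditioning and misses the block of $g$. By the second property, the restriction of $f$ to $U\cup\Pi$ has a group of symmetries that fixes $U$ and is transitive on $\Pi$.

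Suppose that machine $i$ were given $U$ and an independent sample of $\Pi$ at rate $1/m$. It would send each element of $\Pi$ with the same probability, which is at most $s/|\Pi|$. Its actual input has this distribution conditioned on the presence of $g$. It therefore sends $g$ with probability at most $ms/|\Pi|\le1/10$.

Each class thus has an unsent isolated prize with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$, at least half of the classes have one.

*The attack.* In (ii), the adversary removes every prize that was sent. There are at most $kt\le\tau$ of these. In (iii), it crashes every machine except those that hold an unsent isolated prize, and these machines hold no other prize.

In both cases, $D\setminus E$ contains no prize, while $V\setminus E$ contains prizes from half of the classes. By the first property, the protocol fails with probability at least $1/2$, a contradiction.

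We conclude that $t\eta<10$, so $\ln(t/10)<2|\Sigma|/m$. We have $|\Sigma|\le h^2(z+t)$ in (ii) and $|\Sigma|\le h^2z+m$ in (iii). Also, $z/m\le20h^2s/k+1$. Together with the bounds inherited from Case (i), this gives $|\Sigma|/m=O_\alpha(s/k)$. Hence $\ln(3+t)=O_\alpha(s/k)$, which proves (ii) and (iii). ∎
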